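# Distribution-free domination of least-squares and the oracle property in linear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that least-squares can be improved in finite samples with no knowledge of the error distribution. For every fixed design with $p_0\le p\le n/2$ covariates, where $p_0$ is an absolute constant, we construct a single estimator with strictly smaller risk than least-squares. The improvement holds for every regression parameter and every i.i.d., or merely exchangeable, error law with finite positive variance. If no leverage exceeds $1/2$ and $n$ exceeds an absolute constant, three covariates suffice. In contrast with the normal model, for every $p$ there is a design with one residual degree of freedom on which least-squares is admissible. Lastly, for large $p$ and small leverages, we modify an arbitrary sparse estimator so that it dominates least-squares in the same sense. Under mild conditions, the modification is inactive with probability tending to one. Thus, the oracle property is compatible with exact domination of least-squares under all error laws at once.

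**MSC 2020 subject classifications:** Primary 62J05, 62C15; secondary 62J07.

**Keywords and phrases:** Regression models, Stein phenomenon, exchangeable errors, oracle property, thresholding least-squares.

**Contents:** 1. Introduction; 2. Domination of least-squares; 3. Oracle inference; Appendix; References.

## 1. Introduction

Sparse regression estimators are usually recommended as improvements on the least-squares estimator (LSE). The standard argument is the oracle property (Fan and Li, 2001), which says that the estimator behaves asymptotically as if the zero coefficients were known. Giurcanu (2016) established this property for the thresholding least-squares estimator (TLSE), with a fixed design, $p=o(n)$, and i.i.d. errors of unknown law. He concluded that the TLSE is asymptotically at least as efficient as the LSE. This comparison covers only coefficients that are either zero or large. For fixed $p$, Leeb and Pötscher (2008) showed that the maximal risk of any estimator that consistently finds the zeros, divided by the risk of the LSE, tends to infinity.

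This leaves two questions. When the error law is unknown, is any estimator always better than the LSE? If so, can it have the oracle property?

For normal errors, the first question was answered by Stein (1956) and James and Stein (1961). The extensions known to us need information about the errors:

- a given location family (Brown, 1966);
- known moments or moment bounds (James and Stein, 1961; Shinozaki, 1984);
- control of a Stein kernel or a zero-bias coupling (Fathi et al., 2022).

Cellier, Fourdrinier and Robert (1989) obtained domination simultaneously over spherically symmetric laws, but among these only the normal has independent coordinates. Hansen (2016) obtained asymptotic domination in general models. The risk expansions of Ullah, Srivastava and Chandra (1983) show that skewness affects the comparison in finite samples.

For the second question, the closest results are the multiple shrinkage estimators of George (1986) and the minimax thresholding estimators of Zhou and Hwang (2005). Both concern normal errors, and neither is an oracle result.

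In this paper, we answer both questions affirmatively. We first show that, for every design with $p_0\le p\le n/2$, one estimator dominates the LSE simultaneously for all exchangeable errors with finite variance. No symmetry, density, higher moment or eigenvalue condition is needed. We then show that the dominating estimator can be chosen to coincide, with probability tending to one, with the TLSE or with any other accurate sparse estimator. To our knowledge, neither result has appeared before. The results are theoretical: apart from those in Theorem 2.1(i), the constants are not evaluated, and we make no claim about performance in small samples.

The paper is organized as follows. In Section 2, we construct the dominating estimators and give a design for which none exists. In Section 3, we combine domination with the oracle property. The proofs are collected in an Appendix.

## 2. Domination of least-squares

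Consider the linear regression model
$$Y=\alpha\mathbf 1+X\beta+\epsilon, \tag{2.1}$$
where $X\in\mathbb R^{n\times p}$ is non-random, has rank $p\le n-2$, and has centered columns. The parameters $\alpha\in\mathbb R$ and $\beta\in\mathbb R^p$ are unknown. The errors $\epsilon_1,\dots,\epsilon_n$ are exchangeable, and we put $\sigma^2=\mathrm E(\epsilon_1-\epsilon_2)^2/2$. For i.i.d. errors, $\sigma^2$ is the error variance.

Let $\Pi$ be the orthogonal projection on $\mathrm{col}(X)$, let $H=\Pi+\mathbf 1\mathbf 1^T/n$ be the hat matrix, and let $M=I_n-H$. Let $\bar\beta$ be the LSE, $e=MY$ the residual vector, $r=n-p-1$, and $\bar\sigma^2=\|e\|^2/r$. Write
$$h_i=H_{ii},\qquad h=\max_i h_i,\qquad N=nh,\qquad \Lambda=\sum_{i=1}^n h_i(1-h_i).$$
Note that $N\ge p+1$. We write $\mathbf 1_S$ for the indicator vector of a set $S$ and $\mathbf 1_i$ for that of $\{i\}$. We set $0/0=0$.

The loss and the risk of an estimator are
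$$L(\hat\beta)=\|X(\hat\beta-\beta)\|^2,\qquad R(\hat\beta)=\mathrm EL(\hat\beta),$$
so that $R(\bar\beta)=p\sigma^2$. We say that $\hat\beta$ *universally dominates* the LSE if $R(\hat\beta)<p\sigma^2$ for all $\alpha$, all $\beta$, and all exchangeable error laws with $0<\sigma^2<\infty$.

### 2.1. Arbitrary designs

The usual James–Stein estimator is not suitable. For large signals, its gain has order $\|X\beta\|^{-2}$. Under skewed errors, $\bar\sigma^2$ is generally correlated with $\bar\beta$, and this adds a term of order $\|X\beta\|^{-1}$ that can have either sign. We control this dependence by leaving two directions unshrunk.

Let $S=\{i:h_i\le1/2\}$. Let $P$ be the projection on the vectors of $\mathrm{col}(X)$ that are orthogonal to both $(h_1,\dots,h_n)^T$ and $\mathbf 1_S$. With $a_\Lambda=\Lambda/4-2\Lambda^{1/2}-6$, define $\hat\beta$ by
$$X\hat\beta=X\bar\beta-\frac{a_\Lambda}{2}\,\frac{\bar\sigma^2\,PY}{\|PY\|^2+2\|e\|^2}. \tag{2.2}$$
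Theorem 2.1 shows that this estimator works as soon as $\Lambda$ is large, and that no condition on the design is needed when $p_0\le p\le n/2$.

**Theorem 2.1.** *(i) If $\Lambda\ge110$, then $a_\Lambda>0$ and the estimator (2.2) universally dominates the LSE, with*
$$R(\hat\beta)\le p\sigma^2-\frac{a_\Lambda^2\sigma^4}{2\|PX\beta\|^2+4n\sigma^2}.$$
*(ii) There is an absolute constant $p_0$ such that the LSE is universally dominated for every design with $p_0\le p\le n/2$.*

The estimator in part (ii) is constructed in the proof. When $\Lambda$ is small, it needs a second correction term, which handles samples containing a single large outlier.

Under normality, one residual degree of freedom is enough for domination when $p\ge3$. Proposition 2.1 shows that this fails when the error law is unknown.

**Proposition 2.1.** *Suppose that $n=p+2$ and that the first two rows of $X$ are equal. If $R(\hat\beta)\le R(\bar\beta)$ for all $\alpha,\beta$ and all i.i.d. two-point error laws, then $\hat\beta=\bar\beta$ identically. Thus, the LSE is admissible, however large $p$ is.*

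The remaining designs with $p>n/2$ and $\Lambda<110$ are not classified here.

### 2.2. Case $h\le1/2$

In this case, the correlation can be removed in all directions by reweighting the residuals.

**Lemma 2.1.** *If $h\le1/2$, there are weights $d_i\ge0$ such that $\sum_jM_{ij}^2d_j=1$ and $1-4h_i\le d_i\le1+6h_i$ for all $i$.*

The matrix $(M_{ij}^2)$ was used for variance estimation by Hartley, Rao and Kiefer (1969). Non-negativity of the solution for $h<1/2$ is due to Saunderson et al. (2012). Let
$$\hat\sigma^2=n^{-1}\sum_{i=1}^n d_ie_i^2 .$$
For the projection $P$ on a $k$-dimensional subspace of $\mathrm{col}(X)$, define $\hat\beta^P$ by
$$X\hat\beta^P=X\bar\beta-\frac{k}{256}\,\frac{\hat\sigma^2PY}{\|PY\|^2+b_0N\hat\sigma^2}. \tag{2.3}$$

**Theorem 2.2.** *There are absolute constants $b_0$ and $n_0$ such that, if $h\le1/2$, $k\ge3$ and $nk\ge n_0p$, then $\hat\beta^P$ universally dominates the LSE, with*
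$$R(\hat\beta^P)\le p\sigma^2-\frac{k^2\sigma^4}{1024\,(\|PX\beta\|^2+b_0N\sigma^2)}.$$

Take $P=\Pi$. For $h\le1/2$ and $n\ge n_0$, the LSE is then universally dominated if and only if $p\ge3$, since for $p\le2$ it is admissible under normality (Stein, 1956). If $h=O(p/n)$, the guaranteed gain has order $p^2\sigma^4/(\|X\beta\|^2+p\sigma^2)$. This is the order of the James–Stein gain under normality.

Both theorems extend to any loss $(\hat\beta-\beta)^TW(\hat\beta-\beta)$ with $W$ positive definite. If $X\hat\beta=X\bar\beta-g$ and $\kappa=\|XW^{-1}X^T\|$, the excess loss of $\bar\beta-\kappa^{-1}W^{-1}X^Tg$ over the LSE is at most $\kappa^{-1}\{L(\hat\beta)-L(\bar\beta)\}$.

## 3. Oracle inference

Let $I=\{1,\dots,p\}$, $K_\beta=\{j:\beta_j=0\}$, and $q=p-\mathrm{card}(K_\beta)$. For $K\subset I$, let $P_K$ be the projection on the vectors of $\mathrm{col}(X)$ that are orthogonal to the columns outside $K$. Thus, $P_KXb=0$ if and only if $b_K=0$. Let $t_j=\|P_{\{j\}}Y\|/\hat\sigma$ be the $j$th absolute t-statistic.

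Let $\hat\beta^\circ$ be the average of the estimators $\hat\beta^{P_K}$ over all three-element sets $K$. It has a small but guaranteed gain near every vector with at least three zeros. We use this gain to pay for the rare occasions on which a sparse candidate $\tilde\beta$ is wrongly accepted. Testing whether a candidate beats a default estimator was proposed by Trippe, Deshpande and Broderick (2024), whose guarantee is on the probability of a wrong switch.

Put $\ell=\log N$ and $k_0=\max(\ell^5,N^{\sqrt h})$. We attach numbers $(k,\rho,m)$ to the candidate by one of two methods.

**Method I.** The candidate $\tilde\beta$ is an arbitrary estimator, with $\tilde q$ non-zero components. Set $k=\rho=p$ and $m=\ell+\tilde q\{1+\log(p/\tilde q)\}$, with $m=\ell$ if $\tilde q=0$.

**Method II.** The candidate is the TLSE of Giurcanu (2016), that is, the least-squares fit subject to $b_{\hat K}=0$, where $\hat K=\{j:\hat\sigma t_j\le\gamma\bar\sigma\}$. Set $k=\mathrm{card}(\hat K)$ and $m=\ell$. Let $\rho$ be the integer part of $\min(k,g^2)$, where
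$$g=\min_{j\notin\hat K}t_j-\max_{j\in\hat K}t_j,$$
and $g=\infty$ if either set is empty.

Let $\mathcal A$ be the event that $\hat\sigma>0$, $\rho\ge k_0$, and
$$\|X(\tilde\beta-\bar\beta)\|^2\le\tfrac32k\hat\sigma^2, \tag{3.1a}$$
$$\max_i h_ie_i^2\le c_0\rho\,\hat\sigma^2/\ell^2, \tag{3.1b}$$
$$n^{-1}\sum_i e_i^4\le c_0k\,\hat\sigma^4/m. \tag{3.1c}$$
These are an F-test of the candidate, a bound on an influence measure in the manner of Cook (1977), and a bound on the residual kurtosis. Define
$$\hat\beta=\tilde\beta\ \text{ on }\mathcal A,\qquad \hat\beta=\hat\beta^\circ\ \text{ otherwise.} \tag{3.2}$$

Theorem 3.1 is a finite sample result. It assumes nothing about the sparsity of $\beta$, the size of its components, or the quality of the candidate.

**Theorem 3.1.** *There are absolute constants $c_0,h_0>0$ and $p_1$ such that, if $h\le h_0$ and $p\ge p_1$, then the estimator (3.2) universally dominates the LSE, under either method.*

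To show that a good candidate is left unchanged, we assume the following regularity conditions.

**A.1** The errors are i.i.d. from a fixed law with $\sigma^2>0$ and $\mathrm E|\epsilon_1|^\nu<\infty$ for some $\nu\ge4$.

**A.2** $p\to\infty$, $h\to0$, and $\log N=O(\log p)$.

**Theorem 3.2.** *Suppose that conditions A.1–A.2 hold.*

*(i) Under Method I, if $\tilde q=o_P(p)$ and $L(\tilde\beta)=o_P(p)$, then $\Pr(\hat\beta=\tilde\beta)\to1$ and $R(\hat\beta)/R(\bar\beta)\to0$.*

*(ii) Under Method II, if $\Pr(\hat K=K_\beta)\to1$ and $\min(p-q,\gamma^2)\ge p^\delta$ for some $\delta>2/\nu$, then $\Pr(\hat\beta=\tilde\beta)\to1$ and $R(\hat\beta)=q\sigma^2+o(p)$.*

*In both cases, $\hat\beta$ universally dominates the LSE for all large $n$, and it has the oracle property whenever $\tilde\beta$ does.*

Part (i) applies to the least-squares refit after any consistent selector when $q=o(p)$. It adds no requirement on the signal strength. Part (ii) allows almost all coefficients to be non-zero.

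To compare with Theorem 2.1 of Giurcanu (2016), let $\rho_1$ be the smallest eigenvalue of $X^TX/n$. His conditions give $\nu=4$, $h\to0$, $N=O(p/\rho_1)$, and eventually $\gamma^2\ge p-q$. Part (ii) therefore applies to his estimator when $p\to\infty$, $1/\rho_1$ is at most a power of $p$, and at least $p^\delta$ coefficients vanish for some $\delta>1/2$.

By Leeb and Pötscher (2008), the condition $p\to\infty$ cannot be omitted. Note also that the domination concerns the total loss $L$. It is not claimed for individual coefficients.

## Appendix

The letters $c,C$ denote positive absolute constants, which may change from line to line. The letter $P$ always denotes the orthogonal projection on a subspace of $\mathrm{col}(X)$.

In the proofs of Theorems 2.1, 2.2 and 3.1, we condition on the order statistics of the errors. Their sample mean is absorbed in $\alpha$. If their sample variance $\sigma_\epsilon^2$ is zero, all our estimators equal $\beta$. Otherwise, by rescaling, we may assume that
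$$\epsilon=v_\pi=(v_{\pi(1)},\dots,v_{\pi(n)})^T,\qquad \sum_l v_l=0,\qquad\|v\|^2=n-1,$$
where $v$ is fixed and $\pi$ is a uniform random permutation. Then $\mathrm E\epsilon=0$ and $\mathrm E\epsilon\epsilon^T=I_n-\mathbf 1\mathbf 1^T/n$.

It is enough to prove the risk bounds in this setting, with $\sigma=1$. Indeed, $\mathrm E\sigma_\epsilon^2=\sigma^2$, and $z\mapsto z^2/(t+bz)$ is convex on $[0,\infty)$, so Jensen's inequality gives the unconditional bounds.

By exchangeability, $\mathrm E\epsilon_i\epsilon_j\epsilon_l$ is a linear combination of $1$, $\delta_{ij}+\delta_{jl}+\delta_{il}$ and $\delta_{ij}\delta_{jl}$. Hence, for a symmetric matrix $A$,
$$A\mathbf 1=0\ \text{ and }\ P(A_{11},\dots,A_{nn})^T=0\quad\Longrightarrow\quad \mathrm E\{(\epsilon^TA\epsilon)P\epsilon\}=0. \tag{A.1}$$

Let $v^o=n^{1/2}(\mathbf 1_1-\mathbf 1/n)$, so that $\epsilon^o=v^o_\pi$ is a single outlier at a random position. Let $\epsilon^s$ be uniform on the sphere of radius $(n-1)^{1/2}$ in $\mathbf 1^\perp$. Fourth permutation moments depend on $v$ only through its kurtosis (cf. Box and Watson, 1962). We use this fact in the following form.

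**Lemma A.1.** *Let $n\ge28$. There is $\lambda=\lambda(v)\in[-4/n,1+4/n]$ such that*
$$\mathrm EF(\epsilon)=(1-\lambda)\mathrm EF(\epsilon^s)+\lambda\,\mathrm EF(\epsilon^o)$$
*for every homogeneous quartic polynomial $F$. If $\lambda\ge1-\tau$ with $0\le\tau\le1$, then, after reordering $v$, $\|v\mp v^o\|^2\le2\tau n+8$ for one choice of sign.*

*Proof.* The function $v\mapsto\mathrm EF(v_\pi)$ is a symmetric quartic. Under our constraints, it is therefore affine in $Q=\sum v_l^4$. Let $Q_s$ and $Q_o$ be the mean values of $Q$ for $\epsilon^s$ and $\epsilon^o$, and take $\lambda=(Q-Q_s)/(Q_o-Q_s)$. Its range follows from $0\le Q\le n^2-n$, $Q_s\le3n$ and $Q_o\ge n^2-4n$.

If $\lambda\ge1-\tau$, the entry of largest modulus, say $v_1$, satisfies $v_1^2\ge Q/n\ge(1-\tau)n-4$. The last claim follows from $|\langle v,v^o\rangle|=n^{1/2}|v_1|\ge v_1^2$. □

**Lemma A.2.** *Let $B>0$, $D_y=\|y\|^2+B$, $x=\theta+z$, and $\zeta=\langle z,\theta\rangle/\|\theta\|$. Then*
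$$\Big\langle z,\frac{x}{D_x}-\frac{\theta}{D_\theta}\Big\rangle\ge\frac{\|z\|^2}{2D_x}-\frac{2\zeta^2}{\min(D_\theta,D_x)}.$$

*Proof.* Let $u=\langle z,\theta\rangle$, so that $u^2\le\zeta^2D_\theta$. The left side equals
$$\frac{u+\|z\|^2}{D_x}-\frac u{D_\theta}=\frac{\|z\|^2(D_\theta-u)-2u^2}{D_\theta D_x}.$$
If $u\le D_\theta/2$, use the second expression. Otherwise, use the first, together with $u/D_\theta\le2u^2/D_\theta^2$. □

**Proof of Theorem 2.1.** We allow $P$ to be any projection of rank $k\ge p-3$ that annihilates $(h_i)$ and $\mathbf 1_S$. Write $\theta=PX\beta$, $Z=P\epsilon$, $x=\theta+Z$, $\zeta=\langle Z,\theta\rangle/\|\theta\|$, and
$$D=\|\theta\|^2+2n,\qquad f_1=\frac{\|e\|^2x}{\|x\|^2+2\|e\|^2},\qquad G=\mathrm E\|e\|^2\|Z\|^2 .$$
We first show that
$$D\,\mathrm E\langle\epsilon,f_1\rangle\ge G/4-4n-2n\Lambda^{1/2},\qquad D\,\mathrm E\|f_1\|^2\le2nr. \tag{A.2}$$

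Since $\|Z\|^2+\|e\|^2\le n$, we have $\|x\|^2+2\|e\|^2\le2D$. Also, whenever $\|y-\theta\|^2\le n$,
$$\frac{\|e\|^2}{\|y\|^2+2\|e\|^2}\le\frac n{\|y\|^2+2n}\le\frac{2n}D. \tag{A.3}$$
As $\mathrm E\|e\|^2=r$, this gives the second inequality in (A.2). By Lemma A.2, it also gives
$$D\,\mathrm E\langle\epsilon,f_1\rangle\ge G/4-4n+D\,\mathrm E\frac{\|e\|^2\langle Z,\theta\rangle}{\|\theta\|^2+2\|e\|^2}.$$
By (A.1), $\mathrm E\|e\|^2Z=0$. Hence the last term equals $\mathrm E\{\zeta\Psi(\|e\|)\}$, where
$$\Psi(t)=\frac{2\|\theta\|t^2}{\|\theta\|^2+2t^2}\,(n-t^2),\qquad0\le t\le n^{1/2}.$$
The two terms of $\Psi'$ given by the product rule have opposite signs, and each has modulus at most $2^{1/2}n$. Thus, $|\Psi'|\le2^{1/2}n$.

Let $E_S=\mathrm{diag}(\mathbf 1_S)$. Given the set $\pi(S)$, the norm $\|E_S\epsilon\|$ is fixed, and the mean of $\epsilon$ lies in the span of $\mathbf 1$ and $\mathbf 1_S$. Therefore $\mathrm E\{\zeta\Psi(\|E_S\epsilon\|)\}=0$. Moreover,
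$$\mathrm E\|e-E_S\epsilon\|^2\le\|M-E_S\|_F^2=\sum_{i\in S}h_i+\sum_{i\notin S}(1-h_i)\le2\Lambda. \tag{A.4}$$
By the Cauchy–Schwarz inequality, $|\mathrm E\zeta\Psi(\|e\|)|\le2n\Lambda^{1/2}$. This proves (A.2).

*Part (i).* The values of $G$ for $\epsilon^s$ and $\epsilon^o$ are
$$G_s=rk\,\frac{n-1}{n+1},\qquad G_o=n\sum_iM_{ii}P_{ii},$$
and both lie in $[0,n^2/4]$. Since $H-P$ is a projection of rank at most 4, $G_o\ge n(\Lambda-4)$. Since $\Lambda\le r(p+1)/n$ by concavity, $G_s\ge n(\Lambda-5)$. As $n\ge4\Lambda$, Lemma A.1 applies and gives $G\ge n(\Lambda-6)$.

Hence $D\,\mathrm E\langle\epsilon,f_1\rangle\ge na_\Lambda$. The risk of $X\bar\beta-tf_1$ is thus at most $p-2tna_\Lambda/D+2t^2nr/D$ for $t\ge0$. The choice $t=a_\Lambda/(2r)$ gives (2.2) and the stated bound.

*Part (ii).* We may assume that $\Lambda<110$. Let $U$ be the complement of $S$. By (A.4), $|\mathrm{card}(U)-p-1|\le220$. For large $p_0$, it follows that $p/2\le\mathrm{card}(U)\le2p$ and $\mathrm{card}(S)\ge n/3$. Since $G_s\ge cnp$, (A.2) and Lemma A.1 give
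$$(D/n)\,\mathrm E\langle\epsilon,f_1\rangle\ge c(1-\lambda)_+\,p-C. \tag{A.5}$$

We will construct a statistic $f_2\in\mathrm{col}(X)$, homogeneous of degree one in $(x,e)$, with $\mathrm E\|f_2\|^2\le Cn^2/D$. For an absolute $\tau>0$, it will satisfy
$$(D/n)\,\mathrm E\langle\epsilon,f_2\rangle\ge\begin{cases}-C&\text{for all }v,\\ c&\text{if }\lambda\ge1-\tau.\end{cases} \tag{A.6}$$
Given $f_2$, let $f=f_1+C_1f_2$. Taking first $C_1$ and then $p_0$ large, (A.5) and (A.6) yield $\mathrm E\langle\epsilon,f\rangle\ge n/D$ for all $v$. Also $\mathrm E\|f\|^2\le C_2n^2/D$. Hence $X\bar\beta-f/(C_2n)$ has risk at most $p-1/(C_2D)$, as required.

Let $\xi$ be the unit vector in the direction of $\mathbf 1_S-\mathrm{card}(S)\mathbf 1/n$. Then $\max_i\xi_i^2\le2/p$ and $\sum_{i\in U}\xi_i^2\ge1/3$. Let $\eta$ be a small absolute constant, which is fixed in Case 1.

*Case 1: $\|\Pi\xi\|\le\eta$.* Let $a=M\xi=\xi-\Pi\xi$. Then $\|a\|\le1$ and, for large $p_0$, $\max_i|a_i|\le2\eta$. Choose $P$ to annihilate $(a_i^2)$ as well, and set
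$$s=\langle a,e\rangle^2=\langle a,\epsilon\rangle^2,\qquad f_2=\frac{sx}{\|x\|^2+s/\eta^2}.$$
We have $s\le n$ and $\mathrm Es\le1$, so the bound on $\mathrm E\|f_2\|^2$ follows as in (A.3). By (A.1), $\mathrm EsZ=0$. By Lemma A.1, $\mathrm Es^2+\mathrm E\zeta^2s\le C\eta^2n$.

Lemma A.2, with $B=s/\eta^2$, gives
$$\mathrm E\langle\epsilon,f_2\rangle\ge\mathrm E\frac{s\|Z\|^2}{2D_x}-\mathrm E\frac{2s\zeta^2}{\min(D_\theta,D_x)}+\mathrm E\frac{s\zeta\|\theta\|}{D_\theta}. \tag{A.7}$$
The last two terms are at most $C\eta n/D$ in modulus, as we now check.

- If $\|\theta\|^2\le4n$, their integrands are bounded by $2\eta^2\zeta^2$ and $\eta|\zeta|s^{1/2}$.
- If $\|\theta\|^2>4n$, the first is at most $8\,\mathrm Es\zeta^2/\|\theta\|^2$. In the second, we subtract $s\zeta/\|\theta\|$, which has mean zero. The remainder is at most $|\zeta|s^{3/2}/(\eta\|\theta\|^2)$, and $\mathrm E|\zeta|s^{3/2}\le C\eta^2n$ by the Cauchy–Schwarz inequality.

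The first term of (A.7) is non-negative. For small $\eta$,
$$\sum_ia_i^2P_{ii}\ge\tfrac12(3^{-1/2}-\eta)^2-16\eta^2\ge\tfrac18 .$$
Thus, if $\lambda\ge1/2$, Lemma A.1 gives $\mathrm Es\|Z\|^2\ge n/20$. Since $D_x\le2D+s/\eta^2$, we have $\mathrm Es\|Z\|^2D_x\le CnD$. By the Cauchy–Schwarz inequality, the first term is then at least $cn/D$. None of these constants depends on $\eta$, so (A.6) holds for small enough $\eta$.

*Case 2: $\|\Pi\xi\|>\eta$.* Let $y=\Pi\xi/\|\Pi\xi\|$, and set
$$\varphi(x,e)=\frac{\sum_ie_i^3}{\|x\|^2+2\|e\|^2},\qquad f_2=p^{-1/2}\varphi(x,e)\,y.$$
The bound on $\mathrm E\|f_2\|^2$ follows from (A.3). We have $\|\nabla\varphi\|\le C\|e\|^2/(\|x\|^2+2\|e\|^2)$. By (A.3), $\varphi$ is thus $Cn/D$-Lipschitz on the convex set $\{\|x-\theta\|^2\le n,\ \|e\|^2\le n\}$.

Let
$$\Delta(\epsilon)=(D/n)\{\varphi(\theta+P\epsilon,M\epsilon)-\varphi(\theta,\epsilon)\}.$$
Then $\Delta$ is $C$-Lipschitz and $|\Delta(\epsilon)|\le C\|\Pi\epsilon\|$. Since $\varphi(\theta,\epsilon)$ does not depend on $\pi$,
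$$\Phi(v):=p^{1/2}(D/n)\,\mathrm E\langle\epsilon,f_2\rangle=\mathrm E\{\langle y,\epsilon\rangle\Delta(\epsilon)\}.$$
Hence $|\Phi(v)|\le Cp^{1/2}$, which is the first part of (A.6).

Next, take $v=v^o$, and let $\varphi_i$ be the value of $\varphi(x,e)$ when the outlier is at position $i$. Let $\varphi_0=\varphi(\theta,v^o)$, so that $\varphi_0\ge n^{3/2}/(2D)$. The Lipschitz bound and $\varphi(x,0)=0$ give
$$|\varphi_i-\varphi_0|\le Cn^{3/2}h_i^{1/2}/D\quad(i\in S),\qquad|\varphi_i|\le Cn^{3/2}(1-h_i)^{1/2}/D\quad(i\in U).$$
Since $\langle y,\mathbf 1_S\rangle\ge\eta(p/6)^{1/2}$, the Cauchy–Schwarz inequality and (A.4) yield
$$\Phi(v^o)=Dn^{-3/2}\sum_iy_i\varphi_i\ge\eta p^{1/2}/5-C.$$
The same bound holds for $-v^o$, because $\langle y,\epsilon\rangle$ and $\varphi_0$ both change sign.

Lastly, let $\lambda\ge1-\tau$. By Lemma A.1, $\epsilon=\pm\epsilon^o+\epsilon'$, where $\epsilon'$ is a permuted centered vector with $\|\epsilon'\|^2\le3\tau n$ for large $p_0$. We bound $|\Delta(\epsilon)-\Delta(\pm\epsilon^o)|$ by $C(\tau n)^{1/2}$ if the outlier is in $U$, and by $C(\|\Pi\epsilon'\|+\|\Pi\epsilon^o\|)$ if it is in $S$. By (A.4), its second moment is at most $C(\tau p+1)$. Also, $\mathrm E|\langle y,\epsilon'\rangle\Delta(\epsilon)|\le C(\tau p)^{1/2}$. Therefore
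$$|\Phi(v)-\Phi(\pm v^o)|\le C(\tau p)^{1/2}+C.$$
Taking $\tau$ to be a small multiple of $\eta^2$ proves (A.6). □

**Proof of Proposition 2.1.** The range of $H$ is $\mathcal H=\{y:y_1=y_2\}$. Let $g(Y)=X(\hat\beta-\bar\beta)$. Fix $\mu\in\mathcal H$ and $t\ne0$. Let the coordinates of $Y-\mu$ be independent, equal to $t$ with probability $\eta$ and to $0$ otherwise. Their mean can be absorbed in $\alpha$.

The risk difference is a polynomial in $\eta$ that is non-positive on $(0,1)$. Its constant term is $\|g(\mu)\|^2$, so $g=0$ on $\mathcal H$. Since $\mathbf 1_i\in\mathcal H$ for $i\ge3$, the linear term gives
$$\sum_{i=1}^2\big\{2t\langle z,g(\mu+t\mathbf 1_i)\rangle+\|g(\mu+t\mathbf 1_i)\|^2\big\}\le0,\qquad z=\Pi\mathbf 1_1=\Pi\mathbf 1_2 .$$
Replacing $(\mu,t)$ by $(\mu+t\mathbf 1_1+t\mathbf 1_2,-t)$ exchanges the two arguments of $g$ and reverses the sign of the first term. Adding the two inequalities gives $g(\mu+t\mathbf 1_1)=0$. Every point outside $\mathcal H$ has this form. □

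**Proof of Lemma 2.1.** We have $\sum_{j\ne i}M_{ij}^2=h_i(1-h_i)\le1/4$. Hence the map
$$d_i\mapsto(1-h_i)^{-2}\Big(1-\sum_{j\ne i}M_{ij}^2d_j\Big)$$
sends $[0,4]^n$ into itself, and has a fixed point. At this point, $1-4h_i\le d_i\le(1-h_i)^{-2}\le1+6h_i$. □

The next lemma is a weighted variant of the comparison of Hoeffding (1963) between sampling with and without replacement.

**Lemma A.3.** *Let $n\ge2$, and let $a_{il}$ be vectors with $\sum_la_{il}=0$ for each $i$. Let $J_1,\dots,J_n$ be i.i.d. uniform on $\{1,\dots,n\}$. Then, for every convex function $F$,*
$$\mathrm EF\Big(\sum_ia_{i\pi(i)}\Big)\le\mathrm EF\Big(2\sum_ia_{iJ_i}\Big).$$

*Proof.* Independently of $\pi$, give the indices i.i.d. uniform labels from $\{1,\dots,n\}$. In each class of equal labels, choose a representative uniformly, and let $i^*$ be the representative of $i$. Then the variables $J_i=\pi(i^*)$ are i.i.d. uniform.

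We have $\Pr(i^*=i)=1-(1-1/n)^n$, and the other values of $i^*$ are equally likely. Hence $W=\sum_ia_{iJ_i}$ satisfies
$$\mathrm E(W\mid\pi)=\kappa\sum_ia_{i\pi(i)},\qquad \kappa=1-(1-1/n)^{n-1}\ge1/2 .$$
Now apply Jensen's inequality, and note that $t\mapsto\mathrm EF(tW)$ is convex and minimal at $0$. □

**Proof of Theorem 2.2.** Define $\theta,Z,x,\zeta$ as before. Let $s=\hat\sigma^2=\epsilon^TA\epsilon/n$, where $A=M\,\mathrm{diag}(d)M$ has unit diagonal. We claim that
$$s\le1+6h\le4,\quad\mathrm Es=1,\quad\mathrm EsZ=0,\quad\mathrm{var}(s)\le Cp/n^2,\quad\mathrm E\|Z\|^4\le64kN. \tag{A.8}$$
The first three statements follow from Lemma 2.1 and (A.1).

For the fourth, let $B_{ii}=0$ and $B_{ij}=A_{ij}+1/(n-1)$ for $i\ne j$. Then $B\mathbf 1=0$, $\epsilon^TB\epsilon=n(s-1)$, and
$$\|B\|_F\le\|A-I_n\|_F\le\|d-\mathbf 1\|+\|H\|_F\le Cp^{1/2}.$$
Grouping terms by the number of shared indices gives
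$$\mathrm E(\epsilon^TB\epsilon)^2=\tfrac12\|B\|_F^2\,\mathrm E(\epsilon_1-\epsilon_2)^2(\epsilon_3-\epsilon_4)^2\le8\|B\|_F^2,$$
since $\mathrm E\epsilon_1^2\epsilon_2^2\le1$.

For the fifth, apply Lemma A.3 to $a_{il}=v_lP\mathbf 1_i$. The independent summands have squared norm at most $N$ and total variance at most $k$. Hence the fourth moment of their sum is at most $3k^2+kN\le4kN$.

Now let $b=b_0N$ with $b_0\ge1$, let $D=\|\theta\|^2+b$, and let $f(x,s)=sx/(\|x\|^2+bs)$. The function $s\mapsto s/(\|\theta\|^2+bs)$ differs from its tangent at $1$ by at most $b(s-1)^2/D^2$. By (A.8),
$$D\,|\mathrm E\langle Z,f(\theta,s)\rangle|\le b^{1/2}\,\mathrm E|\zeta|(s-1)^2\le C(bp)^{1/2}/n\le Ck(b_0/n_0)^{1/2}. \tag{A.9}$$

On the range of $P$, the Jacobian of $f$ in $x$ is
$$J(x,s)=\frac s{\|x\|^2+bs}\Big(I_k-\frac{2xx^T}{\|x\|^2+bs}\Big).$$
Thus, $\|J(x,s)\|\le4/(\|x\|^2+b)$ and $D\,\mathrm EZ^TJ(\theta,1)Z\ge k-2$.

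Let $\eta$ be small, and let $\mathcal G=\{\|Z\|\le\eta b^{1/2},\ |s-1|\le\eta\}$. On $\mathcal G$, we have $\|J(y,s)-J(\theta,1)\|\le C\eta/D$ for all $y$ between $\theta$ and $x$. Off $\mathcal G$, we use
$$\|f(x,s)-f(\theta,s)\|\le16\big(\|Z\|+\|Z\|^2b^{-1/2}\big)/D.$$
This follows from the bound on $J$ if $\|Z\|^2\le D/4$, and from $\|f\|\le b^{-1/2}$ otherwise. By (A.8) and $\|Z\|^2\le n$,
$$\mathrm E\|Z\|^3b^{-1/2}\le\frac{8k}{b_0^{1/2}},\qquad\mathrm E(\|Z\|^2;\mathcal G^c)\le\frac{Ck}{\eta^2}\Big(\frac1{b_0}+\frac1{n_0}\Big).$$

Combining these bounds with (A.9), we obtain
$$D\,\mathrm E\langle Z,f(x,s)\rangle\ge k-2-Ck\Big\{\eta+b_0^{-1/2}+\frac1{\eta^2b_0}+\frac1{\eta^2n_0}+\Big(\frac{b_0}{n_0}\Big)^{1/2}\Big\}.$$
Since $k-2\ge k/3$, we can choose $\eta$, then $b_0$, then $n_0$, so that the right side is at least $k/4$.

Finally, $\|f(x,s)\|^2\le16/(\|x\|^2+b)\le32(1+\|Z\|^2/b)/D$, so $\mathrm E\|f\|^2\le64/D$. The risk of $X\bar\beta-tf$ is thus at most $p-(tk/2-64t^2)/D$. Take $t=k/256$. □

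For the next two lemmas, let
$$T=\max_ih_i^{1/2}|\epsilon_i|,\qquad \hat T=\max_ih_i^{1/2}|e_i|.$$
Lemma A.4 shows that an influential error is very unlikely to be hidden in the residuals, whatever $v$ is.

**Lemma A.4.** *If $h$ is smaller than an absolute constant and $t\ge1$, then*
$$\Pr\{T>\max(t,2\hat T)\}\le2Nt^{-1/(32h)}.$$

*Proof.* On this event, let $i$ attain $T$, and put $y=|\epsilon_i|>th_i^{-1/2}$. Then $|e_i|\le y/2$, and $|H_{ij}\epsilon_j|\le h_i^{1/2}T\le hy$ for all $j$. Since $e_i=(1-h_i)\epsilon_i-\sum_{j\ne i}H_{ij}\epsilon_j$, the sum
$$W_i=\sum_{j\ne i}H_{ij}\epsilon_j\,1\{|H_{ij}\epsilon_j|\le hy\}$$
satisfies $|W_i|\ge y/4$.

Now fix $i$, and condition on a value of $\pi(i)$ with $y>th_i^{-1/2}$. The remaining entries are uniformly permuted, with mean $-\epsilon_i/(n-1)$ and mean square at most 1. Since $\sum_{j\ne i}H_{ij}=1-h_i$ and $\sum_jH_{ij}^2\le h$,
$$|\mathrm EW_i|\le\frac y{n-1}+\frac1y\le\frac y8.$$
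The centered summands are bounded by $2hy$, and their variances sum to at most $h$. By Lemma A.3 and Bennett's bound on the moment generating function, for $u>0$,
$$\log\mathrm E\exp\{\pm u(W_i-\mathrm EW_i)\}\le h(2hy)^{-2}\exp(4uhy).$$
Taking $u=\log(y)/(2hy)$ gives
$$\Pr(|W_i|\ge y/4)\le2\exp\Big(\frac1{4h}-\frac{\log y}{16h}\Big)\le2t^{-1/(32h)},$$
because $\log y\ge8$ for small $h$. To conclude, sum over $i$ and use $\sum_i\Pr(h_i\epsilon_i^2>t^2)\le p+1\le N$. □

**Lemma A.5.** *Let $P$ have rank $k$, and let $z\ge1$.*

*(i) If $|w_l|\le|v_l|$ for all $l$ and $\tau\ge1$, then*
$$\Pr\big\{T\le\tau,\ \|Pw_\pi\|>C\big(\|w\|(k/n)^{1/2}+\tau z\big)\big\}\le\exp(-z).$$

*(ii) If $w\in[-u,u]^n$ has sample standard deviation $\sigma_w$, then*
$$\Pr\big\{\big|\|Pw_\pi\|-\sigma_wk^{1/2}\big|>Cuz^{1/2}\big\}\le2\exp(-z).$$

*Proof.* (i) We use the following consequence of Klein and Rio (2005, Theorem 1.1(a)). If $W$ is a sum of independent centered vectors of norm at most 1, then
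$$\log\mathrm E\exp\|W\|\le C\Big\{\mathrm E\|W\|+\sup_{\|a\|=1}\mathrm{var}\langle a,W\rangle\Big\}.$$
Let $\omega^2=\|w\|^2/n\le1$ and $a_{il}=w_l\,1\{P_{ii}^{1/2}|w_l|\le\tau\}\,P\mathbf 1_i$. On $\{T\le\tau\}$, $Pw_\pi$ equals $V=\sum_ia_{i\pi(i)}$.

Since $P\mathbf 1=0$, we have $\mathrm EV=-P\mu$, where $\mu_i$ is the mean of the part removed by truncation in row $i$. As $|\mu_i|\le P_{ii}^{1/2}\omega^2/\tau$, it follows that $\|\mathrm EV\|\le\omega k^{1/2}$. The centered independent summands have norm at most $2\tau$. Their sum has mean norm at most $\omega k^{1/2}$, and variance at most 1 in every direction. By Lemma A.3,
$$\log\mathrm E\exp\{\|V-\mathrm EV\|/(4\tau)\}\le C(\omega k^{1/2}/\tau+1).$$
Markov's inequality gives (i).

(ii) By Adamczak, Chafaï and Wolff (2016, Theorem 3.1), a convex 1-Lipschitz function of $w_\pi$ deviates from its mean by more than $t$ with probability at most $2\exp(-ct^2/u^2)$. In particular, its mean is within $Cu$ of its root mean square when it is non-negative. Since $\mathrm E\|Pw_\pi\|^2=k\sigma_w^2$, (ii) follows. □

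**Proof of Theorem 3.1.** Write $Z=\Pi\epsilon$, $s=\hat\sigma^2$, and $\eta=c_0^{1/4}$. We take $\eta$ small, then $h_0$ small, and then $p_1$ large. The constants $C$ do not depend on these choices. The main step is to prove that
$$\Pr(\mathcal B)\le CN^{-17},\qquad\text{where }\ \mathcal B=\mathcal A\cap\{L(\tilde\beta)>L(\hat\beta^\circ)\}. \tag{A.10}$$

Below, each concentration bound is applied for every possible value of $(k,\rho,m)$ on which it depends, with non-random vectors and projections. In all, we discard at most $CN^2$ events, each of probability at most $2N^{-19}$. We work on the rest of $\mathcal A$.

*Step 1: influential errors.* Apply Lemma A.4 with $t=k_0^{1/4}\ge N^{\sqrt h/4}$. By (3.1b) and $\rho\ge k_0\ge\ell^5$, we get $T\le4\eta^2\rho^{1/2}/\ell$. Lemma A.5(i), with $z=20\ell$, then gives bounds of the form
$$\|Qw_\pi\|\le C\big\{\|w\|(\mathrm{rank}(Q)/n)^{1/2}+\eta^2\rho^{1/2}\big\}. \tag{A.11}$$
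Taking $w=v$ and $Q=\Pi$ gives $\|Z\|^2\le Cp\le Chn$. Hence $s\ge(1-4h)(n-1-\|Z\|^2)/n\ge1/2$.

*Step 2: truncation.* Let $u=\eta(k/m)^{1/2}$. Write $v=v^0+w$, where $v^0$ is $v$ with its entries clipped to $[-u,u]$. Then $\|w\|$ is the distance from $\epsilon$ to the cube $[-u,u]^n$. By (3.1c), the squared distance from $e$ to this cube is at most $\sum_ie_i^4/u^2\le16\eta^2n$. Since $\epsilon-e=Z$, it follows that $\|w\|\le5\eta n^{1/2}$ and $|\sigma_{v^0}-1|\le6\eta$.

Lemma A.5(ii), with $z=20m$, gives bounds of the form
$$\big|\|Qv^0_\pi\|-\sigma_{v^0}\,\mathrm{rank}(Q)^{1/2}\big|\le C\eta k^{1/2}. \tag{A.12}$$
As $m\ge\ell$, a single discarded event covers up to $\exp(m)$ projections $Q$.

*Step 3: the loss of an accepted candidate.* Under Method I, let $P=\Pi$ and $\Delta=X(\tilde\beta-\beta)$. Under Method II, let $P=P_{\hat K}$ and $\Delta=-PX\beta$. In both cases, $P$ has rank $k$, $P\Delta=\Delta$, and
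$$X(\bar\beta-\tilde\beta)=P\epsilon-\Delta,\qquad L(\tilde\beta)-\|Z\|^2=\|\Delta\|^2-\|P\epsilon\|^2. \tag{A.13}$$
We claim that
$$\big|\|P\epsilon\|-k^{1/2}\big|\le C\eta k^{1/2},\qquad|\langle\epsilon,\Delta\rangle|\le C\eta k^{1/2}\|\Delta\|. \tag{A.14}$$

Under Method I, (3.1c) and $n^{-1}\sum e_i^4\ge s^2/16$ give $\tilde q+1\le m\le16\eta^4p$. The first part of (A.14) follows from (A.11) and (A.12) with $Q=\Pi$. For the second, note that there are at most $\exp(m)$ supports of size $\tilde q$. For each of them, apply (A.12) to the projection $Q$ on the span of $X\beta$ and the corresponding columns of $X$. This projection has rank at most $\tilde q+1$, and $\|Qw_\pi\|\le\|\Pi w_\pi\|$. Hence $\|Q\epsilon\|\le C\eta p^{1/2}$. The vector $\Delta$ lies in the range of one of these projections.

Under Method II, (A.11) applied to $v$ gives $\|P_{\{j\}}\epsilon\|\le\rho^{1/2}/4$ for all $j$. The values $\|P_{\{j\}}Y\|$ inside and outside $\hat K$ are separated by at least $(\rho/2)^{1/2}$. Therefore $\hat K$ consists of the $k$ indices with the smallest values of $\|P_{\{j\}}X\beta\|$. Thus, $P$ and $\Delta$ are non-random functions of $k$. Now (A.14) follows by applying (A.11) and (A.12) to $P$ and to the projection on the span of $\Delta$.

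By (3.1a), (A.13) and (A.14),
$$\|\Delta\|^2-C\eta k^{1/2}\|\Delta\|\le\big\{\tfrac32(1+6h)-(1-C\eta)^2\big\}k.$$
Hence $\|\Delta\|^2\le0.6k$, and so $L(\tilde\beta)\le\|Z\|^2-k/4$. On the other hand, (2.3) gives $\|X(\hat\beta^\circ-\bar\beta)\|\le N^{-1/2}$, so $L(\hat\beta^\circ)\ge\|Z\|^2-C$. Since $k\ge k_0$ is large, $\mathcal B$ does not occur. This proves (A.10).

*Step 4: comparison of risks.* Let $d_*=\min\|P_KX\beta\|$, the minimum being over three-element sets $K$. Since $p/n\le h_0$, Theorem 2.2 applies to every such set. By convexity of the loss,
$$\mathrm EL(\hat\beta^\circ)\le p-\frac{cN^{-3}}{d_*^2+N}. \tag{A.15}$$
On $\mathcal A$, the candidate has at least three zeros. Together with (3.1a), this gives $d_*^2\le L(\tilde\beta)\le2\|Z\|^2+12p$.

Since $T\le N^{1/2}$ always, Lemma A.5(i) gives $\mathrm E\|Z\|^8\le CN^4$. By (A.10) and the Cauchy–Schwarz inequality,
$$(d_*^2+N)\,\mathrm E\{L(\tilde\beta);\mathcal B\}\le C\,\mathrm E\{(\|Z\|^2+N)^2;\mathcal B\}\le CN^{-6}.$$
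Finally, $L(\hat\beta)\le L(\hat\beta^\circ)+L(\tilde\beta)1_{\mathcal B}$. Comparing with (A.15), we obtain $\mathrm EL(\hat\beta)<p$ when $p_1$ is large. □

**Proof of Theorem 3.2.** Here we argue unconditionally, and we may take $\mathrm E\epsilon_1=0$. By A.2, $\ell=O(\log p)$ and $k_0=p^{o(1)}$. By the Marcinkiewicz–Zygmund inequality, $\mathrm E|\langle a,\epsilon\rangle|^\nu$ is bounded uniformly over $\|a\|\le1$. Hence
$$n^{-1}\sum_ie_i^4=O_P(1),\qquad\hat T^\nu\le\sum_ih_i|e_i|^\nu=O_P(p),\qquad\max_j\|P_{\{j\}}\epsilon\|=O_P(p^{1/\nu}).$$
For a non-random projection $P$ of rank $k$, $\|P\epsilon\|^2$ has mean $k\sigma^2$ and variance $O(k)$. Both $\bar\sigma^2$ and, by Lemma 2.1, $\hat\sigma^2$ converge to $\sigma^2$ in probability.

In case (i), $m=o_P(p)$ and $\|X(\tilde\beta-\bar\beta)\|^2=p\sigma^2+o_P(p)$. Thus, $\Pr(\mathcal A)\to1$.

In case (ii), on $\{\hat K=K_\beta\}$ we have $\|X(\tilde\beta-\bar\beta)\|^2=\|P_{K_\beta}\epsilon\|^2$ and $g\ge\gamma\bar\sigma/\hat\sigma-O_P(p^{1/\nu})$. Hence $\rho\ge p^\delta/2$ with probability tending to one. Since $\delta>2/\nu$, again $\Pr(\mathcal A)\to1$.

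In both cases, $L(\hat\beta)\le2\|\Pi\epsilon\|^2+3p\hat\sigma^2$, so $L(\hat\beta)/p$ is bounded in $L^2$. Moreover, $L(\hat\beta)=o_P(p)$ in case (i), and $L(\hat\beta)=q\sigma^2+o_P(p)$ in case (ii). The risk statements follow by uniform integrability. Domination follows from Theorem 3.1, and the oracle property is inherited because $\Pr(\hat\beta=\tilde\beta)\to1$. □
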